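\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\inte}{int}

\title{A Sharp Existence Result for the Generalized Vector Equilibrium Problem on Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An existence theorem for the generalized vector equilibrium problem (GVEP) is proved on metric spaces with midpoints, under a single geometric condition: for some $\lambda<3/2$, the convex hull of each finite set $A$ has radius at most $\lambda\diam A$. The constant $3/2$ is optimal, even for continuous scalar problems on compact Riemannian manifolds. The space need not be complete, and its geodesics need not be unique or depend continuously on their end points. The result extends the theorem of Batista, Bento and Ferreira on Hadamard manifolds and its later counterpart on Hadamard spaces, where one can take $\lambda=1$. In particular, it holds in every geodesic space with convex balls and in every convex metric space of Takahashi. Existence results for Nash equilibria and fixed points follow.
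\end{abstract}

\section{Introduction}
The generalized vector equilibrium problem (GVEP) gives a common form to optimization problems, Nash games, fixed point problems and variational inequalities. A basic existence theorem in the linear setting is due to Ansari and Yao \cite{AY}. Colao et al.\ \cite{CLMM} studied scalar equilibrium problems on Hadamard manifolds through a version of the KKM lemma, and Batista, Bento and Ferreira \cite{BBF} used that lemma to solve the GVEP on such manifolds. They also suggested that the theory should extend to hyperbolic spaces. It is thus natural to ask how much geometry their theorem needs.

Several extensions are known. On Hadamard manifolds, Bento, Cruz Neto and Melo \cite{BCM} obtained existence results from Helly's theorem, while Li et al.\ \cite{LWLY} treated certain locally convex subsets of general Riemannian manifolds. On Hadamard spaces, Niculescu and Roven\c ta \cite{NR} proved the KKM lemma under the convex hull finite property. Khatibzadeh and Mohebbi \cite{KM} and Kumam and Chaipunya \cite{KC} worked without this property, and \cite[Theorem 4.1]{KC} is the scalar counterpart of the theorem in \cite{BBF}; see also Despr\'es and Pischke \cite{DP}. Khamsi \cite{Kh} considered hyperconvex spaces. Ariza-Ruiz, Li and L\'opez-Acedo \cite{ALL} proved Schauder's theorem in geodesic spaces with convex balls whose geodesics have a uniform continuity property.

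The usual way to reach a nonlinear KKM lemma is to map a simplex continuously into the space, sending faces into convex hulls. In \cite{KM,KC} this map comes from the continuous dependence of geodesics on their end points. In Horvath's theory \cite{Ho} it comes from an assumption of contractibility. The recent metric existence theorem of Conger, Hoffmann and Savar\'e \cite{CHS} takes a system of maps defined on simplices as part of the data, and Park \cite{Pa} takes the KKM principle itself as an axiom.

In this paper we make none of these assumptions. We show that the GVEP is solvable, under the standard hypotheses on the bifunction, as soon as
\[
\rad\co(A)\le \lambda\,\diam A\quad\mbox{for all finite sets $A$},\qquad\mbox{with some }\lambda<\tfrac32,
\]
and that this is false for $\lambda=3/2$. Hadamard spaces, hyperconvex spaces and the spaces of \cite{ALL} satisfy the condition with $\lambda=1$. So do the convex metric spaces of Takahashi \cite{Ta}, whose convex structure may be discontinuous. The condition also holds in spaces whose balls are not convex and whose convex hulls are not simply connected. To our knowledge, the theorem and its threshold are new.

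The factor $2/3$ behind the threshold comes from Katz's bound on the spread and the filling radius of a Riemannian manifold \cite{Ka}, which Lim, M\'emoli and Okutan \cite{LMO} applied to Vietoris--Rips complexes. Our contribution is to apply this bound inside convex hulls, at all scales and by induction on the dimension. This produces arbitrarily fine subdivisions on which the original labelling argument of Knaster, Kuratowski and Mazurkiewicz \cite{KKM} can be carried out.

Section~\ref{sec2} fixes the notation and gives examples. Section~\ref{s.main} contains the main theorem, its proof, its sharpness and two applications. Section~\ref{fr} closes the paper with some comments.

\section{Notation and basic results}\label{sec2}
\subsection{Metric geometry}
Throughout, $(\Omega,d)$ is a nonempty metric space. The \emph{diameter} and the \emph{radius} of a nonempty set $K\subset\Omega$ are
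\[
\diam K:=\sup_{x,y\in K}d(x,y),\qquad \rad K:=\inf_{c\in K}\,\sup_{x\in K}d(c,x),
\]
so that $\rad K\le\diam K\le2\rad K$. A point $m$ is a \emph{midpoint} of $x$ and $y$ if $d(x,m)=d(m,y)=d(x,y)/2$.

A \emph{segment structure} on $\Omega$ assigns to each ordered pair $(x,y)$ a set $[x,y]\subset\Omega$ that contains $x$, $y$ and at least one of their midpoints, with $[x,x]=\{x\}$. No relation between different segments is required. In a geodesic space, $[x,y]$ may be one minimal geodesic chosen arbitrarily, the union of all minimal geodesics from $x$ to $y$, or just a triple $\{x,m,y\}$. \emph{In what follows, $\Omega$ always carries a segment structure.}

\subsection{Convexity}
A set $K\subset\Omega$ is \emph{convex} if $[x,y]\subset K$ for all $x,y\in K$. The \emph{convex hull} $\co(B)$ is the intersection of the convex sets containing $B$. It is the union of the hulls of the finite subsets of $B$, since that union is convex. We define the \emph{hull constant} of $\Omega$ by
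\[
\lambda(\Omega):=\sup\left\{\frac{\rad\co(A)}{\diam A}~:~A\subset\Omega\mbox{ finite, with at least two points}\right\},
\]
and put $\lambda(\Omega):=0$ if $\Omega$ is a point. If $\lambda(\Omega)\le 3/2$, then every nonempty finite set $A$ satisfies
\begin{equation}\label{eq:diam}
\diam\co(A)\le3\diam A.
\end{equation}

\begin{example}\label{ex:balls}
If closed balls are convex, then $\co(A)$ lies in the closed ball of radius $\diam A$ about any point of $A$, so $\lambda(\Omega)\le1$. This covers convex subsets of Hadamard manifolds, of CAT(0) spaces and of normed spaces. More generally, a \emph{convex structure} in the sense of Takahashi \cite{Ta} is any map $W:\Omega\times\Omega\times[0,1]\to\Omega$ such that
\[
d(u,W(x,y,t))\le t\,d(u,x)+(1-t)\,d(u,y),\qquad\forall~u,x,y\in\Omega,\quad t\in[0,1].
\]
Taking $u=x$ and $u=y$ shows that $[x,y]:=\{W(x,y,t):t\in[0,1]\}$ is a segment structure, and its balls are convex. Busemann spaces and hyperconvex spaces have such structures.
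\end{example}

\begin{example}\label{ex:cone}
Let $\Omega:=(\mathbb C\setminus\{0\})/\{\pm1\}$, write $\hat z$ for the class of $z$, and let $d(\hat z,\hat w):=\min\{|z-w|,|z+w|\}$. This is a flat cone without its apex. Its minimal geodesics are the projections of the Euclidean segments from $z$ to $w$ with $\mathrm{Re}(z\bar w)\ge0$. Let $[x,y]$ be the union of the minimal geodesics from $x$ to $y$. We claim that $\lambda(\Omega)\le\sqrt2$.

Let $A$ be finite and nonempty, put $K:=\co(A)$, and let $R$ be the largest modulus in $A$, attained at $a$. All points of $K$ have modulus at most $R$. Suppose first that $A$ lifts to a sector of opening less than $\pi/2$. Then the Euclidean hull of the lift projects isometrically onto a convex set, so $\rad K\le\diam A$.

Otherwise, some point of $A$ makes an angle of at least $\pi/4$ with $a$, so $\diam A\ge R/\sqrt2$. Moreover, the arguments of the points of the connected set $K$ cover a closed arc of length $\pi/2$ in $\mathbb R/\pi\mathbb Z$. Hence $K$ contains two orthogonal points and both minimal geodesics between them, and so it contains points of every argument. Joining a point of $K$ of modulus $r$ to an orthogonal point of $K$, we find a point of $K$ of modulus at most $rR/\sqrt{r^2+R^2}$. The infimum of the modulus on $K$ is therefore $0$, and $\rad K\le R\le\sqrt2\diam A$, as claimed.

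This space is homeomorphic to a cylinder, so it admits no continuous choice of geodesics. The hulls in the second case are not simply connected. Balls need not be convex: the classes of $e^{\pm i\pi/3}$ are at distance $1$ from $\hat1$, whereas their unique midpoint is at distance $\sqrt7/2$.
\end{example}

\subsection{Set-valued mappings and subdivisions}
For $P:\Omega\to2^\Omega$ we write $P^{-1}(y):=\{x\in\Omega:y\in P(x)\}$. A mapping $T:\Omega\to2^{\mathbb Y}$, where $\mathbb Y$ is a topological space, is \emph{upper semicontinuous} if $\{x:T(x)\subset U\}$ is open for each open set $U\subset\mathbb Y$.

A \emph{marked complex} is a pair $(L,f)$, where $L$ is a finite simplicial complex in a Euclidean space and $f$ is a map from its vertex set $V(L)$ to $\Omega$. For a simplex $\sigma\in L$, we denote by $f(\sigma)$ the image of the set of vertices of $\sigma$. The \emph{mesh} of $(L,f)$ is $\max_{\sigma\in L}\diam f(\sigma)$; note that it is measured in $\Omega$. We say that $(L',f')$ \emph{refines} $(L,f)$ if $L'$ is a subdivision of $L$ and
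\begin{equation}\label{eq:ref}
f'(v)\in\co(f(\sigma))\qquad\mbox{whenever }\sigma\in L\mbox{ and }v\in V(L')\cap\sigma.
\end{equation}
This relation is transitive. Indeed, each point of $\sigma\in L$ lies in a simplex $\sigma'\in L'$ contained in $\sigma$, and \eqref{eq:ref} gives $\co(f'(\sigma'))\subset\co(f(\sigma))$.

The only external result needed for the main theorem is Sperner's lemma.

\begin{lemma}\label{le:sperner}
Let $L$ be a subdivision of a simplex with vertices $e_0,\dots,e_m$. Give each $v\in V(L)$ a label $i\in\{0,\dots,m\}$ for which the $i$-th barycentric coordinate of $v$ is positive. Then some simplex of $L$ carries all the labels $0,\dots,m$.
\end{lemma}
\begin{proof}
See \cite{Sp} or \cite{KKM}.
\end{proof}

\section{Generalized vector equilibrium problem}\label{s.main}
Let $\mathbb Y$ be a topological vector space and, for each $x\in\Omega$, let $C(x)\subset\mathbb Y$ be a closed convex cone with nonempty interior. The GVEP associated with $F:\Omega\times\Omega\to2^{\mathbb Y}$ is:
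\begin{equation}\label{eq:p}
\mbox{Find }x^*\in\Omega:\qquad F(x^*,y)\not\subset-\inte C(x^*),\qquad\forall~y\in\Omega.
\end{equation}
Its solution set is $S^*=\{x\in\Omega:P(x)=\varnothing\}$, where
\[
P(x):=\{y\in\Omega~:~F(x,y)\subset-\inte C(x)\}.
\]
By the \emph{scalar case} we mean that $\mathbb Y=\mathbb R$, $C(x)=\mathbb R_+$ and $F$ is single-valued, so that $P(x)=\{y:F(x,y)<0\}$. Our main result is the following.

\begin{theorem}\label{th:main}
Assume that $\lambda(\Omega)<3/2$ and that
\begin{itemize}
\item[{\bf H1}.] $x\notin\co(P(x))$ for each $x\in\Omega$;
\item[{\bf H2}.] $P^{-1}(y)$ is open for each $y\in\Omega$;
\item[{\bf H3}.] there are a compact set $D\subset\Omega$ and a nonempty finite set $E\subset\Omega$ such that $P(x)\cap E\ne\varnothing$ for each $x\in\Omega\setminus D$.
\end{itemize}
If $E$ is a single point, or if $\Omega$ is complete, then the solution set $S^*$ of \eqref{eq:p} is nonempty and compact. When $\Omega$ is complete, ``open'' and ``compact'' may refer throughout to any fixed topology coarser than the metric topology.
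\end{theorem}

The relation with the hypotheses of \cite{BBF} is explained in Remark~\ref{rm:bbf}. The proof rests on three lemmas, in all of which we assume $\lambda(\Omega)<3/2$. The first one is Katz's spread estimate \cite{Ka}, applied to a convex hull.

\begin{lemma}\label{le:spread}
There is $\theta\in(0,1)$ with the following property. For each $t>0$ and each nonempty finite $A\subset\Omega$ with $\diam A\le t$, there is a map $p:\co(A)\to\co(A)$ such that
\[
d(x,p(x))\le\theta t,\qquad d(p(x),p(x'))\le\theta t,\qquad\forall~x,x'\in\co(A).
\]
\end{lemma}
\begin{proof}
Fix $\mu$ with $\lambda(\Omega)<\mu<3/2$. Choose a dyadic rational $s=j/2^n\in(0,1/3)$ so close to $1/3$ that $\theta:=(1-s)\mu<1$.

Since $\rad\co(A)<\mu t$, there is $c\in\co(A)$ with $d(c,x)\le\mu t$ for all $x\in\co(A)$. A convex set contains a midpoint of any two of its points. Given $x\in\co(A)$, we can thus insert midpoints in $n$ rounds to obtain points $c=z_0,z_1,\dots,z_{2^n}=x$ of $\co(A)$ with consecutive distances $d(c,x)/2^n$. Put $p(x):=z_j$. Then
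\[
d(x,p(x))\le(1-s)\mu t=\theta t,\qquad d(c,p(x))\le s\mu t.
\]
As $2s<1-s$, the second inequality gives $d(p(x),p(x'))\le2s\mu t\le\theta t$.
\end{proof}

The map $p$ may be discontinuous everywhere. The next lemma, which is the main step, shows that this does no harm.

\begin{lemma}\label{le:refine}
For every $\varepsilon>0$, every marked complex has a refinement of mesh less than $\varepsilon$.
\end{lemma}
\begin{proof}
We use induction on the dimension $k$ of the complex. For $k=0$ the mesh is zero. Let $k\ge1$, assume the lemma in dimension $k-1$, and let $(L,f)$ have dimension $k$ and mesh $t>0$. Take $\theta$ from Lemma~\ref{le:spread} and put $\delta:=(1-\theta)t/2$. It suffices to construct a refinement of mesh at most
\begin{equation}\label{eq:step}
\theta t+\delta=\frac{1+\theta}{2}\,t.
\end{equation}
Indeed, subdivision preserves the dimension and refinement is transitive, so the construction can be repeated until the mesh is less than $\varepsilon$.

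By the induction hypothesis, the $(k-1)$-skeleton of $L$, marked by $f$, has a refinement $(N,g)$ of mesh less than $\delta$. We extend it over each $k$-simplex $\sigma\in L$ separately. Let $N_\sigma$ be the subcomplex of $N$ that triangulates $\partial\sigma$, and let $K:=\co(f(\sigma))$. By \eqref{eq:ref}, $g$ maps $V(N_\sigma)$ into $K$. Let $p:K\to K$ be given by Lemma~\ref{le:spread} for $A=f(\sigma)$ and the number $t$.

Triangulate $\sigma$ as the cone over $N_\sigma$ with apex at the barycenter $b$ of $\sigma$. Fix a linear order on $V(N_\sigma)$. Following this order, bisect each edge $bv$ at $v':=(b+v)/2$, cutting in two every simplex that contains this edge. We obtain a triangulation of $\sigma$ that agrees with $N_\sigma$ on $\partial\sigma$. Its $k$-simplices have the vertex sets
\begin{equation}\label{eq:simplices}
\{b,v_1',\dots,v_k'\}\qquad\mbox{and}\qquad\{v_1',\dots,v_i',v_i,\dots,v_k\},\quad i=1,\dots,k,
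\end{equation}
where $v_1<\dots<v_k$ are the vertices of a $(k-1)$-simplex of $N_\sigma$. Together with $N$, these triangulations form a subdivision $L'$ of $L$.

Define $f':=g$ on $V(N)$. Inside $\sigma$, put $f'(v'):=p(g(v))$ and let $f'(b)$ be any point of $p(K)$. The only simplex of $L$ containing $b$ or $v'$ is $\sigma$, and the new values lie in $K$. Hence $(L',f')$ refines $(L,f)$.

It remains to estimate the mesh. By \eqref{eq:simplices}, the edges of $L'$ are of three kinds.
\begin{itemize}
\item[i)] The edge belongs to $N$. The images of its ends are at distance less than $\delta$.
\item[ii)] Both ends are interior to a $k$-simplex $\sigma\in L$. Their images lie in $p(K)$, so they are at distance at most $\theta t$.
\item[iii)] The ends are $v'$ and $w$, where $v$ and $w$ are vertices, possibly equal, of one simplex of $N_\sigma$. Then
\[
d(f'(v'),f'(w))\le d(p(g(v)),g(v))+d(g(v),g(w))\le\theta t+\delta.
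\]
\end{itemize}
Thus the mesh of $(L',f')$ is at most \eqref{eq:step}.
\end{proof}

We can now prove a KKM lemma for $\Omega$.

\begin{lemma}\label{le:kkm}
Let $y_0,\dots,y_m\in\Omega$, and let $G_0,\dots,G_m\subset\Omega$ be closed sets such that
\begin{equation}\label{eq:kkm}
\co(\{y_i:i\in I\})\subset\bigcup_{i\in I}G_i,\qquad\forall~\varnothing\ne I\subset\{0,\dots,m\}.
\end{equation}
If $G_0$ is compact, or if $\Omega$ is complete, then $\bigcap_{i=0}^mG_i\ne\varnothing$.
\end{lemma}
\begin{proof}
Let $L_0$ consist of a simplex with vertices $e_0,\dots,e_m$ and its faces, and put $f_0(e_i):=y_i$. By Lemma~\ref{le:refine}, there are marked complexes $(L_n,f_n)$, $n\ge1$, each refining the previous one, such that $(L_n,f_n)$ has mesh less than $1/n$.

Let $v\in V(L_n)$, and let $I$ be the set of indices of its positive barycentric coordinates. By \eqref{eq:ref}, $f_n(v)\in\co(\{y_i:i\in I\})$. So \eqref{eq:kkm} allows us to label $v$ with some $i\in I$ such that $f_n(v)\in G_i$. Lemma~\ref{le:sperner} gives a simplex of $L_n$ carrying all labels. The images of its vertices are points
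\begin{equation}\label{eq:approx}
x_{n,i}\in G_i\qquad\mbox{with}\qquad d(x_{n,i},x_{n,0})<1/n,\qquad i=0,\dots,m.
\end{equation}

We claim that $(x_{n,0})$ has a convergent subsequence. This is clear if $G_0$ is compact. Suppose that $\Omega$ is complete, and fix $j\ge1$. For $n\ge j$, $(L_n,f_n)$ refines $(L_j,f_j)$, so $x_{n,0}$ belongs to one of the finitely many sets $\co(f_j(\rho))$, $\rho\in L_j$. By \eqref{eq:diam}, these sets have diameter at most $3/j$. Since $j$ is arbitrary, the sequence is totally bounded, and the claim follows.

By \eqref{eq:approx}, the limit of this subsequence belongs to each of the closed sets $G_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\tau$ be the topology to which {\bf H2} and {\bf H3} refer, and define $G(y):=\Omega\setminus P^{-1}(y)$. By {\bf H2}, these sets are $\tau$-closed, and hence closed for the metric. We have $S^*=\bigcap_{y\in\Omega}G(y)$. By {\bf H3}, the $\tau$-closed set $Z:=\bigcap_{y\in E}G(y)$ is contained in $D$, so it is $\tau$-compact.

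Let $A\subset\Omega$ be finite and nonempty. If some $x\in\co(A)$ belonged to no $G(y)$ with $y\in A$, we would have $A\subset P(x)$ and $x\in\co(P(x))$, contrary to {\bf H1}. Therefore $\co(A)\subset\bigcup_{y\in A}G(y)$.

Now let $A$ be a finite set containing $E$. Either $\Omega$ is complete, or $E=\{y_0\}$ and $G(y_0)=Z$ is compact for the metric. In both cases Lemma~\ref{le:kkm} yields $\bigcap_{y\in A}G(y)\ne\varnothing$. Thus the $\tau$-closed subsets $Z\cap G(y)$, $y\in\Omega$, of $Z$ have the finite intersection property. Their intersection $S^*$ is therefore nonempty and $\tau$-compact.
\end{proof}

\begin{remark}\label{rm:bbf}
In \cite[Theorem 3.1]{BBF}, $\Omega$ is a closed convex subset of a finite dimensional Hadamard manifold, so $\lambda(\Omega)\le1$ by Example~\ref{ex:balls}. In our notation, the hypotheses there read as follows, for all $x,y,y'\in\Omega$:
\begin{itemize}
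\item[{\bf h1}.] $x\notin P(x)$;
\item[{\bf h2}.] $F(\cdot,y)$ is upper semicontinuous;
\item[{\bf h3}.] for each $z\in[y,y']$, the set $F(x,z)$ lies in $F(x,y)-C(x)$ or in $F(x,y')-C(x)$;
\item[{\bf h4}.] {\bf H3} holds with $E$ a single point.
\end{itemize}
Since $\inte C(x)+C(x)\subset\inte C(x)$, {\bf h3} makes $P(x)$ convex, and then {\bf h1} is {\bf H1}. Taking $[x,y]=\{x,m,y\}$, we see that {\bf h3} is needed only at midpoints.

Hypothesis {\bf H2} is the property that the proof in \cite{BBF} draws from {\bf h2}. It does follow from {\bf h2} when $C$ is constant. By the tube lemma, it also follows when $F$ has compact values and $\{(x,u):u\in\inte C(x)\}$ is open. Some such regularity of $C$, which is not stated in the arXiv version of \cite{BBF}, is necessary. For instance, let $\Omega=[0,1]$, $F(x,y)=\{y-x\}$, $C(0)=-\mathbb R_+$ and $C(x)=\mathbb R_+$ for $x>0$. Then {\bf h1}--{\bf h4} hold and $S^*=\varnothing$. With this correction, the theorem of \cite{BBF} is a special case of Theorem~\ref{th:main}. So is the existence statement of \cite[Theorem 4.1]{KC}.
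\end{remark}

The next result shows that the bound on $\lambda(\Omega)$ cannot be relaxed.

\begin{theorem}\label{th:sharp}
Let $n$ be odd, and let $\Omega=S^n/\{\pm1\}$ be the real projective space of curvature $1$, with $[x,y]$ the union of the minimal geodesics from $x$ to $y$. Then $\lambda(\Omega)=3/2$, and there is a Lipschitz scalar bifunction $F$ that satisfies {\bf h1}--{\bf h4} and {\bf H1}--{\bf H3}, but for which $S^*=\varnothing$.
\end{theorem}
\begin{proof}
Points of $\Omega$ at distance less than $\pi/2$ are joined by a unique minimal geodesic. Hence a convex subset of $S^n$ of diameter less than $\pi/2$ projects isometrically onto a convex subset of $\Omega$.

Let $A\subset\Omega$ be finite, with diameter $t>0$. If $t\ge\pi/3$, then $\rad\co(A)\le\diam\Omega=\pi/2\le3t/2$. If $t<\pi/3$, lift one point of $A$ to $S^n$, and lift the others within distance $t$ of it. The spherical distance $s$ between two lifts satisfies $s<2\pi/3$ and $\min\{s,\pi-s\}\le t$, so $s\le t$. Closed spherical balls of radius $t$ are convex. Thus each point $h$ of the spherical convex hull of the lifts is within $t$ of every lift, and so this hull lies within $t$ of $h$. The hull therefore has diameter at most $t$, and projecting it gives $\rad\co(A)\le t$. We conclude that $\lambda(\Omega)\le3/2$.

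View $S^n$ as the unit sphere of $\mathbb C^{(n+1)/2}$. Multiplication by $i$ induces an isometry $J$ of $\Omega$ with $d(x,Jx)=\pi/2$ for all $x$. Define
\[
F(x,y):=\min\{d(y,Jx)-\pi/6,\ 0\}.
\]
This function is Lipschitz and $F(x,x)=0$. Each nonempty sublevel set of $F(x,\cdot)$ is $\Omega$ or a closed ball of radius less than $\pi/6$, and so it is convex. This gives {\bf h1}--{\bf h3}, {\bf H1} and {\bf H2}, while {\bf h4} and {\bf H3} hold with $D=\Omega$. However, $F(x,Jx)<0$ for every $x$, so $S^*=\varnothing$. Theorem~\ref{th:main} now forces $\lambda(\Omega)=3/2$.
\end{proof}

\begin{remark}
The alternative ``$E$ is a single point or $\Omega$ is complete'' cannot be omitted either. In Example~\ref{ex:cone}, let $y_j$ be the class of $e^{ij\pi/3}$, $j=0,1,2$, and let $G_j$ be the set of points making an angle of at most $\pi/6$ with $y_j$. These closed sets satisfy \eqref{eq:kkm} and have no common point. Put $F(x,y):=-1$ if $y=y_j$ and $x\notin G_j$ for some $j$, and $F(x,y):=0$ otherwise. Then {\bf H1}--{\bf H3} hold with $D=\varnothing$ and $E=\{y_0,y_1,y_2\}$, but $S^*=\varnothing$. In particular, this space does not satisfy the KKM principle assumed in \cite{Pa}, although Theorem~\ref{th:main} applies to it under the coercivity condition {\bf h4}.
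\end{remark}

We end the section with two applications, both obtained by standard reductions. The first extends Nash's theorem.

\begin{corollary}
Let $\Omega_1,\dots,\Omega_N$ be compact metric spaces with segment structures such that $\lambda(\Omega_i)<3/2$, and let $\Omega:=\prod_i\Omega_i$. Let $\varphi_i:\Omega\to\mathbb R$ be continuous, and suppose that $\{z\in\Omega_i:\varphi_i(z,x_{-i})<a\}$ is convex for all $i$, $x\in\Omega$ and $a\in\mathbb R$. Then there is $x^*\in\Omega$ with $\varphi_i(x^*)\le\varphi_i(z,x^*_{-i})$ for all $i$ and $z\in\Omega_i$.
\end{corollary}
\begin{proof}
Give $\Omega$ the maximum metric and the segments $[x,y]:=\prod_i[x_i,y_i]$. Products of convex sets are convex. Conversely, a convex set is stable under exchanging coordinates between two of its points, so it is the product of its projections, which are convex. Hence $\co(A)=\prod_i\co(A_i)$, where the $A_i$ are the projections of $A$. It follows that $\lambda(\Omega)\le\max_i\lambda(\Omega_i)<3/2$.

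The functions $\psi_i(x):=\min_{z\in\Omega_i}\varphi_i(z,x_{-i})$ are continuous. For $\varepsilon>0$, put
\[
F(x,y):=\max_i\big(\varphi_i(y_i,x_{-i})-\psi_i(x)\big)-\varepsilon.
\]
Each $P(x)$ is nonempty and convex, and {\bf H2} and {\bf H3} hold. Since $S^*=\varnothing$, Theorem~\ref{th:main} shows that {\bf H1} fails. So there is $x_\varepsilon\in P(x_\varepsilon)$, that is, $\varphi_i(x_\varepsilon)<\psi_i(x_\varepsilon)+\varepsilon$ for all $i$. Any cluster point of $x_\varepsilon$ as $\varepsilon\to0$ is an equilibrium.
\end{proof}

The second removes both the convexity of balls and the continuity of geodesics from the Schauder theorem of \cite{ALL}.

\begin{corollary}
Let $\Omega$ be complete, with $\lambda(\Omega)<3/2$. Then every continuous map $T:\Omega\to\Omega$ with relatively compact range has a fixed point.
\end{corollary}
\begin{proof}
For $\varepsilon>0$, put $F(x,y):=d(T(x),y)-\varepsilon$. Then {\bf H2} holds. So does {\bf H3}, with $D=\varnothing$ and $E$ the set of centers of finitely many open $\varepsilon$-balls covering $T(\Omega)$. As $T(x)\in P(x)$ for all $x$, Theorem~\ref{th:main} shows that {\bf H1} fails. Thus $x_\varepsilon\in\co(A)$ for some $x_\varepsilon\in\Omega$ and some finite $A\subset P(x_\varepsilon)$, and we may assume $T(x_\varepsilon)\in A$. By \eqref{eq:diam}, $d(x_\varepsilon,T(x_\varepsilon))\le6\varepsilon$. Along a suitable sequence $\varepsilon\to0$, the points $T(x_\varepsilon)$ converge to some $x^*$. Then $x_\varepsilon\to x^*$ along this sequence, and $T(x^*)=x^*$.
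\end{proof}

\section{Final remarks}\label{fr}
We have shown that the Hadamard geometry in the existence theorem for the GVEP can be replaced by the inequality $\lambda(\Omega)<3/2$, and that no weaker bound on $\lambda(\Omega)$ suffices. We do not claim that the inequality is necessary for an individual space. The results of \cite{CHS,Ho,LWLY} use additional structure and require no bound on $\lambda(\Omega)$, so they complement Theorem~\ref{th:main}. It would be interesting to describe the compact spaces with $\lambda(\Omega)=3/2$ on which existence fails, and to see whether the subdivisions of Lemma~\ref{le:refine} lead to practical simplicial algorithms.

\begin{thebibliography}{99}
\bibitem{AY} Ansari, Q.H., Yao, J.-C.: An existence result for the generalized vector equilibrium problem. Appl. Math. Lett. 12, 53--56 (1999)

\bibitem{ALL} Ariza-Ruiz, D., Li, C., L\'opez-Acedo, G.: The Schauder fixed point theorem in geodesic spaces. J. Math. Anal. Appl. 417, 345--360 (2014)

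\bibitem{BBF} Batista, E.E.A., Bento, G.C., Ferreira, O.P.: An existence result for the generalized vector equilibrium problem on Hadamard manifold. arXiv:1406.4921 (2014)

\bibitem{BCM} Bento, G.C., Cruz Neto, J.X., Melo, I.D.L.: Elements of convex geometry in Hadamard manifolds with application to equilibrium problems. arXiv:2107.02223 (2021)

\bibitem{CLMM} Colao, V., L\'opez, G., Marino, G., Mart\'in-M\'arquez, V.: Equilibrium problems in Hadamard manifolds. J. Math. Anal. Appl. 388, 61--77 (2012)

\bibitem{CHS} Conger, L., Hoffmann, F., Savar\'e, G.: Dissipative evolutions in metric spaces. arXiv:2609.20998 (2026)

\bibitem{DP} Despr\'es, L.M., Pischke, N.: On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces. arXiv:2606.27563 (2026)

\bibitem{Ho} Horvath, C.D.: Contractibility and generalized convexity. J. Math. Anal. Appl. 156, 341--357 (1991)

\bibitem{Ka} Katz, M.: The filling radius of two-point homogeneous spaces. J. Differential Geom. 18, 505--511 (1983)

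\bibitem{Kh} Khamsi, M.A.: KKM and Ky Fan theorems in hyperconvex metric spaces. J. Math. Anal. Appl. 204, 298--306 (1996)

\bibitem{KM} Khatibzadeh, H., Mohebbi, V.: Monotone and pseudo-monotone equilibrium problems in Hadamard spaces. arXiv:1611.01829 (2016)

\bibitem{KKM} Knaster, B., Kuratowski, C., Mazurkiewicz, S.: Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. Fund. Math. 14, 132--137 (1929)

\bibitem{KC} Kumam, P., Chaipunya, P.: Equilibrium problems and proximal algorithms in Hadamard spaces. arXiv:1807.10900 (2018)

\bibitem{LWLY} Li, C., Wang, X., L\'opez, G., Yao, J.-C.: Equilibrium problems on Riemannian manifolds with applications. arXiv:1801.02752 (2018)

\bibitem{LMO} Lim, S., M\'emoli, F., Okutan, O.B.: Vietoris--Rips persistent homology, injective metric spaces, and the filling radius. arXiv:2001.07588 (2020)

\bibitem{NR} Niculescu, C.P., Roven\c ta, I.: Schauder fixed point theorem in spaces with global nonpositive curvature. Fixed Point Theory Appl. 2009, Article ID 906727 (2009)

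\bibitem{Pa} Park, S.: The KKM principle in abstract convex spaces: equivalent formulations and applications. Nonlinear Anal. 73, 1028--1042 (2010)

\bibitem{Sp} Sperner, E.: Neuer Beweis f\"ur die Invarianz der Dimensionszahl und des Gebietes. Abh. Math. Sem. Univ. Hamburg 6, 265--272 (1928)

\bibitem{Ta} Takahashi, W.: A convexity in metric space and nonexpansive mappings, I. Kodai Math. Sem. Rep. 22, 142--149 (1970)
\end{thebibliography}

\end{document}
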